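\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tf}{\tilde f}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{Optimal size of the dictionary for aggregation of classifiers
with exponential weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lecu\'e obtained minimax classifiers under margin and H\"older assumptions by
aggregating, with exponential weights, a fixed dictionary of exponentially many
prediction rules. We ask whether a smaller dictionary could serve. With the
original weights it cannot: the best worst-case excess risk achievable with $M$
rules is of the order of the minimax rate plus
$(\log M)^{-\beta\kappa/(d(\kappa-1))}$, where $\kappa$ is the margin
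parameter, $\beta$ the regularity and $d$ the dimension. We prove a lower bound
for every size and every temperature, and we match it when $\beta\le1$. In that
case polynomially many rules suffice if and only if the temperature is at least
of order $n/\log n$. Finally, if the rules may abstain, polynomially many
suffice for every $\beta$ with the original weights. This gives an adaptive
minimax classifier which runs in polynomial time and needs no lower bound on
the density of the design.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$ with law $\pi$
on $[0,1]^d\times\{-1,1\}$. Write $P^X$ for the law of $X$ and
$\eta(x)=\Pb(Y=1|X=x)$. A {\it rule} is a measurable map
$f:[0,1]^d\to\{-1,1\}$, and its {\it risk} is $R(f)=\Pb(f(X)\ne Y)$. For a real
valued $f$ we put $R(f)=R(\sign f)$, with $\sign\,0=1$. The smallest risk $R^*$
is that of $f^*=\sign(2\eta-1)$.

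We work in the model $\cP_{\kappa,\beta}$ of Lecu\'e \cite{lec06}, where
$\kappa>1$ and $\beta>0$. It consists of the laws $\pi$ with the following
three properties. The first is Tsybakov's margin assumption \cite{tsy04}.

\smallskip\noindent{\bf (MA)} {\it Every rule $f$ satisfies
$\E|f(X)-f^*(X)|\le c_0(R(f)-R^*)^{1/\kappa}$.}

\noindent{\bf (H)} {\it For $x,y\in(0,1)^d$ we have
$|\eta(y)-\eta_x(y)|\le L\|y-x\|^\beta$, where $\eta_x$ is the Taylor
polynomial at $x$ whose degree $\lfloor\beta\rfloor$ is the largest integer
strictly below $\beta$.}

\noindent{\bf (A1)} {\it $P^X$ has a Lebesgue density bounded above by
$\mu_{max}$.}

\smallskip\noindent Put
$$q=\frac{\beta\kappa}{\kappa-1},\qquad h_n=n^{-1/(\beta+q+d)},\qquad
N_n=h_n^{-d},\qquad
\psi_n=h_n^q=n^{-\frac{\beta\kappa}{\beta(2\kappa-1)+d(\kappa-1)}}.$$
The minimax rate for the excess risk in this model is $\psi_n$
\cite{at07,lec06}.

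A {\it dictionary} is a list $f_1,\dots,f_M$ of rules, chosen before the data
are seen. Repetitions are allowed; by (A1) they could be removed by changing the
rules on null sets. The {\it aggregate with exponential weights} (AEW) at
temperature $1/\lambda$ is
\begin{equation}\label{aew}
\tf_n=\sum_{j=1}^Mw_jf_j,\qquad
w_j=\frac{\exp(\lambda\sum_{i}Y_if_j(X_i))}
{\sum_{k}\exp(\lambda\sum_{i}Y_if_k(X_i))}.
\end{equation}
Theorem 4 of \cite{lec06} shows that $\tf_n$ attains $\psi_n$ when $\lambda=1$
and the dictionary comes from a net of the H\"older ball, with $\log M$ of order
$N_n$. As noted there, this size is an obstacle to implementation. The
implementable alternative in \cite{lec06} aggregates data dependent rules and
is analysed for densities bounded from below.

Is such a large dictionary needed? For a procedure which {\it selects} a rule, a
packing argument shows that it is. But $\sign\tf_n$ is a {\it vote}, and the
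votes of $O(N_n)$ rules already include all the $2^{N_n}$ histogram classifiers
on $N_n$ cells. For votes, packing only gives $M\ge cN_n$. This leaves an
exponential gap.

The earlier work on (\ref{aew}) that we know takes the dictionary as given and
compares the aggregate with its best element. See \cite{fms04,lec06,lec07} for
classification. For regression, \cite{lm13} and \cite{hrw26} show that the
outcome of this comparison changes at a constant temperature. Here the
dictionary is chosen as favourably as possible and the vote may be far better
than all its members, so these results do not answer the question. We obtain
the following.
\begin{enumerate}
\item For $\lambda=1$ and all $\kappa,\beta,d$, we find the order of the best
risk achievable with $M$ rules. The logarithmic size of Lecu\'e's net is
optimal up to a constant factor. Polynomially many rules give only a
logarithmic rate.
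\item We prove a lower bound for all $(n,M,\lambda)$, and a matching upper bound
for $\beta\le1$. For such $\beta$, a minimax dictionary of polynomial size
exists exactly when $\lambda=O(\log n/n)$.
\item If the rules may take the value $0$, a minimax dictionary of polynomial
size exists for $\lambda=1$ and every $\beta$.
\end{enumerate}
Section \ref{size} states the first two results. Section \ref{abst} states the
third and applies it to adaptation. Section \ref{proofs} contains the proofs.

\section{Size and Temperature}\label{size}

For $M\ge2$ and $\lambda>0$ define
$$\cR_n(M,\lambda)=\inf\ \sup_{\pi\in\cP_{\kappa,\beta}}
\E\big[R(\tf_n)-R^*\big],$$
where the infimum is over all dictionaries of at most $M$ rules. They may depend
on $n$, $\lambda$ and the parameters of the model. The letters $c,C$ denote
positive constants which depend only on these parameters. In lower bounds we
assume that $c_0$ and $\mu_{max}$ exceed constants depending on
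$\kappa,\beta,d,L$. Some such condition is needed, since the model is empty for
$c_0<2$.

Size and temperature interact through the quantity
$$\Lambda=(\log M)\min\Big(1,\frac{\log M}{n\lambda}\Big)^{d/\tau},
\qquad\mbox{where }\tau=\max(\beta,q-d).$$

\begin{theorem}[Lower bound]\label{lower}
Let $\kappa>1$ and $\beta>0$. For all $n\ge1$, $M\ge2$ and $\lambda>0$,
$$\cR_n(M,\lambda)\ge c\big(\psi_n+(\log M)^{-q/d}e^{-C\Lambda}\big).$$
\end{theorem}

\begin{theorem}[Upper bound]\label{upper}
Let $\kappa>1$ and $0<\beta\le1$. For all $n\ge1$, $M\ge2$ and $\lambda>0$,
$$\cR_n(M,\lambda)\le C\big(\psi_n+(\log M)^{-q/d}e^{-c\Lambda}\big).$$
\end{theorem}

The term $(\log M)^{-q/d}$ is the approximation error of a net of $M$ rules.
Thus voting gains nothing over selection as long as
$n\lambda\ge(\log M)^{1+\tau/d}$. At higher temperatures, and for $\beta\le1$,
the gain is exponential in $\Lambda$ until the minimax rate is reached. The
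weights of \cite{lec06} fall in the first regime.

\begin{corollary}\label{corone}
For all $\kappa>1$ and $\beta>0$,
$$c\big(\psi_n+(\log M)^{-q/d}\big)\le\cR_n(M,1)\le
C\big(\psi_n+(\log M)^{-q/d}\big).$$
In particular $\cR_n(M_n,1)=O(\psi_n)$ if and only if $N_n=O(\log M_n)$.
\end{corollary}

\begin{corollary}\label{cortwo}
Let $\kappa>1$ and $0<\beta\le1$.

(i) There is a polynomially bounded sequence $M_n$ with
$\cR_n(M_n,\lambda_n)=O(\psi_n)$ if and only if $\lambda_n=O(\log n/n)$.

(ii) Let $\lambda_n=n^{u-1}$ with $u>0$. The smallest order of $\log M_n$ for
which $\cR_n(M_n,\lambda_n)=O(\psi_n)$ can hold is
$$\min\big\{N_n,\ n^{ud/(\tau+d)}(\log n)^{\tau/(\tau+d)}\big\}.$$
\end{corollary}

For $\beta>1$ we do not know whether Theorem \ref{lower} is sharp at high
temperature, and we do not claim that it is.

The idea of the lower bound is as follows. Add observations which favour $f_1$,
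one region after another. The logarithm of the weight of $f_1$ can rise by at
most $\log M$ in total. Hence, in some region, rules which agree with $f_1$
already carry a noticeable weight before any observation falls there. Such
rules correlate the votes at different points of the region, and a small island
with the opposite label is then outvoted. The telescoping step is in the spirit
of the pinning lemma of \cite{mon08}. The upper bound uses the small-bias sets
of Naor and Naor \cite{nn93} to make these correlations as weak as the size of
the dictionary allows.

\section{Abstention and Adaptivity in Polynomial Time}\label{abst}

Formula (\ref{aew}) also makes sense for functions with values in $[-1,1]$, and
for $\lambda=1$ it gives the hinge loss weights of \cite{lec06}. One additional
value, $0$, changes the answer to our question.

Fix integers $D\ge0$ and $k\ge1$, and let $V=\binom{D+d}{d}$. Divide $[0,1]^d$
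into $k^d$ equal cubes. Let $\mathcal F_{n,k}$ be the list of the functions
$\1_Q\,\sign p$, where $Q$ is one of these cubes and $p$ is a polynomial of
degree at most $D$ with integer coefficients in $[-n,n]$. This list has
$k^d(2n+1)^V$ entries. Constants may now depend on $D$.

\begin{theorem}\label{abstain}
Let $\kappa>1$, $0<\beta\le D+1$ and $1/h_n\le k\le2/h_n$. The aggregate
(\ref{aew}) of $\mathcal F_{n,k}$ with $\lambda=1$ satisfies
$$\sup_{\pi\in\cP_{\kappa,\beta}}\E\big[R(\tf_n)-R^*\big]\le C\psi_n.$$
\end{theorem}

The dictionary depends on $(\kappa,\beta)$ only through $k$, which can be chosen
by the sample splitting method of \cite{lec06}. Use the first half of the sample
to compute the classifiers $\sign\tf$ of Theorem \ref{abstain} for all powers of
two $k\le4n^{1/d}$. Aggregate them by (\ref{aew}), with $\lambda=1$, on the
second half. Call the result $\tf_n^{adp}$.

\begin{corollary}\label{adapt}
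For fixed $d$ and $D$, the aggregate $\tf_n^{adp}$ can be evaluated with a
number of operations polynomial in $n$. For all $\kappa>1$, $0<\beta\le D+1$ and
$n\ge2$,
$$\sup_{\pi\in\cP_{\kappa,\beta}}\E\big[R(\tf_n^{adp})-R^*\big]\le C\psi_n.$$
\end{corollary}

The ingredients of this construction have precedents. Abstaining experts appear
in \cite{fssw97}, and the factorization of exponential weights over a partition
in \cite{hs97}. Partition classifiers with local boundaries are studied in
\cite{sn06,bcdd14}, where the rates carry logarithmic factors. We avoid such
factors by a local entropy bound of the kind used in \cite{mn06}.

\section{Proofs}\label{proofs}

We write $\ell=\log M$, $\gamma=n\lambda$, $g=2\eta-1$, $\alpha=1/(\kappa-1)$,
and we drop the index of $h_n,N_n,\psi_n$. Then $q=\beta(1+\alpha)$,
$N/n=h^{\beta+q}$, $\beta\le\tau\le q\le\tau+d$, and
$R(f)-R^*=\int_{f\ne f^*}|g|\,dP^X$ for every rule $f$.

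Applying (MA) to the rule which differs from $f^*$ exactly on $\{|g|\le v\}$
gives
\begin{equation}\label{tail}
P^X(|g|\le v)\le Cv^\alpha\qquad(v>0).
\end{equation}
Conversely, by H\"older's inequality, (MA) holds if
$2(\E|g(X)|^{-\alpha})^{1-1/\kappa}\le c_0$. Weights $w_j\propto e^{x_j}$ on $M$
points have entropy at most $\log M$, so
\begin{equation}\label{gibbs}
\textstyle\sum_jw_jx_j\ge\max_jx_j-\log M.
\end{equation}
Finally, for a rule $f$, a set $E$ and $\theta>0$,
\begin{equation}\label{mgf}
\E\,e^{-\theta Yf(X)\1_E(X)}
=1+\sinh\theta\int_E\big(\tanh(\theta/2)-fg\big)\,dP^X .
\end{equation}

\smallskip\noindent{\bf A family of distributions.}
Fix a dictionary. The norm of a signed measure is its total variation. A
{\it piece} is a triple $(E,\sigma,r)$, where $E\subset[0,1/2]^d$, $\sigma$ is a
measure of constant sign on $E$, and $0<r\le1/4$. We call $r$ its {\it radius}
and $\gamma\sigma$ its {\it load}. Let $c_1\le1$ be a small constant. A finite
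family of pieces $(E_i,\sigma_i,r_i)_{i\ge1}$ is {\it admissible} if
\begin{enumerate}
\item[(a)] $\mathrm{dist}(E_i,E_j)\ge\max(r_i,r_j)$ for $i\ne j$;
\item[(b)] each measure $|\sigma_i|/(c_1r_i^\beta)$ has a Lebesgue density at
most $1$;
\item[(c)] $\sum_i\|\sigma_i\|r_i^{-q}\le1$.
\end{enumerate}
Such a family defines a law $\pi$. On $E_i$ put $P^X=|\sigma_i|/(c_1r_i^\beta)$
and $g=\pm c_1r_i^\beta$, so that $g\,dP^X=\sigma_i$. By (b), the remaining mass
$m_0$ is at least $1/2$. Spread it uniformly on a fixed set
$E_0\subset[3/4,1]^d$ of measure $4^{-d}/2$ on which $f_1$ is constant. On $E_0$
put $g=f_1t_0/m_0$, where $t_0=c_14^{-\beta}/2$. The restriction of $g\,dP^X$ to
$E_0$ is then the same for all admissible families.

\begin{lemma}\label{model}
If $c_1$ is small enough and $c_0,\mu_{max}$ are large enough, every admissible
family defines an element of $\cP_{\kappa,\beta}$.
\end{lemma}

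\noindent{\bf Proof.} Put $r_0=1/4$. For $i\ge0$ let $\chi_i$ be the indicator
of the $r_i/4$-neighbourhood of $E_i$, convolved with a fixed smooth mollifier
scaled to radius $r_i/8$. These functions have disjoint supports, $\chi_i=1$ on
$E_i$, and the derivatives of order $j$ of $\chi_i$ are $O(r_i^{-j})$. The value
$g_i$ of $g$ on $E_i$ satisfies $|g_i|\le c_1r_i^\beta$. Hence the derivatives
of order $\lfloor\beta\rfloor$ of $g_i\chi_i$ are
$(\beta-\lfloor\beta\rfloor)$-H\"older with constant $Cc_1$. By disjointness,
those of $\sum_ig_i\chi_i$ have constant $2Cc_1$. This extension of $g$ gives
(H). The density is at most $2\cdot4^d$. By (c),
$\E|g|^{-\alpha}\le c_1^{-1-\alpha}+t_0^{-\alpha}$, which gives (MA).\qed

For a finite signed measure $\nu$, let $\langle\cdot\rangle_\nu$ be the average
over the dictionary with weights proportional to $\exp\int f_j\,d\nu$. Put
$$\tf_\nu(x)=\langle f(x)\rangle_\nu,\qquad
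F(\nu)=\log\sum_j\exp\int(f_j-f_1)\,d\nu .$$
Then $F\ge0$, $F$ is $2$-Lipschitz, and $\nu\mapsto\tf_\nu(x)$ is $1$-Lipschitz.
Adding to $\nu$ a positive measure carried by $\{f_1=1\}$ does not increase $F$.
If the sample has law $\pi$, write $\nu_\pi=\lambda\sum_iY_i\delta_{X_i}$, so
that $\tf_n=\tf_{\nu_\pi}$. The next lemma, proved by Lindeberg's replacement
method, says that adding pieces acts like adding their loads to $\nu_\pi$.

\begin{lemma}\label{swap}
Let $\pi$ and $\pi'$ come from admissible families, the second being the first
together with further pieces $(E_i,\sigma_i,r_i)_{i\in I}$. Let $\Psi(\nu)$ be
either $F(\nu+U)$ for a fixed signed measure $U$, or $(\pm\tf_\nu(x))_+^2$. Then
$$\Big|\E\Psi(\nu_{\pi'})-\E\Psi\Big(\nu_\pi+\sum_{i\in I}\gamma\sigma_i\Big)
\Big|\le C\lambda\sum_{i\in I}\|\gamma\sigma_i\|\,r_i^{-\beta}.$$
\end{lemma}

\noindent{\bf Proof.} The first two derivatives of $F$ and of $\tf_\nu(x)$ are
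cumulants of bounded variables under $\langle\cdot\rangle_\nu$. Therefore
$|\Psi'(\nu)\mu-\Psi'(\nu')\mu|\le C\|\nu-\nu'\|\,\|\mu\|$ for all
$\nu,\nu',\mu$. Take $\mu=\lambda\sum_I\sigma_i$, and note that
$\|\mu\|\le\lambda\|\pi'-\pi\|\le2\lambda$. For every $\nu$, Taylor's formula
gives
\begin{align*}
\int\Psi(\nu+\lambda y\delta_x)\,d(\pi'-\pi)(x,y)
&=\Psi'(\nu)\mu+O(\lambda^2\|\pi'-\pi\|),\\
\int\big[\Psi(\nu+\lambda y\delta_x+\mu)-\Psi(\nu+\lambda y\delta_x)\big]
d\pi(x,y)&=\Psi'(\nu)\mu+O(\lambda\|\mu\|).
\end{align*}
So replacing one summand $\lambda Y\delta_X$, drawn from $\pi'$, by
$\lambda Y\delta_X+\mu$, drawn from $\pi$, changes the expectation of $\Psi$ by
$O(\lambda^2\|\pi'-\pi\|)$. We do this $n$ times and use
$\|\pi'-\pi\|=2\sum_I\|\sigma_i\|/(c_1r_i^\beta)$.\qed

\smallskip\noindent{\bf Blocks.} Let $J\ge0$ and $k\ge1$ be integers,
$\iota=\beta/(2q)$ and $c_*=(1-2^{-\iota})/2$. Start from $[0,1/2]$. At step
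$i=1,\dots,J$, remove from each interval its middle part of relative length
$c_*2^{-\iota(J-i)}$, and let $r_i$ be the length of this gap. The relative
lengths add up to at most $1/2$. Hence the intervals left after step $i$ have
length between $2^{-i-2}$ and $2^{-i-1}$, and
\begin{equation}\label{gaps}
r_i\ge c_*2^{-i-1}2^{-\iota(J-i)},\qquad r_{i+1}\le2^{-1/2}r_i .
\end{equation}
Products of $d$ such intervals are the {\it cubes of generation $i$}. For
$i\ge1$ they are at mutual distance at least $r_i$. Divide each cube of
generation $J$ into $k^d$ equal cubes, and shrink each of these by a factor $2$
about its centre. The resulting cubes are the {\it blocks}. Put
$$H=2^{-J}/k,\qquad B=H^{-d},\qquad\rho=c_*H/8 .$$
There are $B$ blocks, with side between $H/8$ and $H/4$ and mutual distance at
least $\rho$. Also $\rho\le r_i$ for all $i$.

In each block $Q$ choose a set $A_Q$ of half its measure on which $f_1$ is
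constant, and let $u_Q$ be the uniform law on $A_Q$. Its density is at most
$CH^{-d}$. Call $Q$ {\it good} if $f_1=1$ on $A_Q$. In Steps 2--6 below we assume
that at least half of the blocks are good. This can be arranged by changing the
signs of $Y$ and of all the rules, because in these steps we only count errors
at points where $\tf_n\ne0$.

\medskip\noindent{\bf Proof of Theorem \ref{lower}.}
Let $\cR$ be the worst-case excess risk of the aggregate for the fixed
dictionary.

\smallskip{\it Step 1: two classical bounds.} Take $J=0$,
$\vartheta=c_2H^{q+d}$ and $t=c_1\rho^\beta$. For $s\in\{-1,0,1\}^B$, the pieces
$(A_Q,s_Q\vartheta u_Q,\rho)$ are admissible if $c_2\le1/4$ is small. Under the
corresponding law $\pi_s$, a rule $f$ has excess risk at least
$\vartheta\sum_{Q:s_Q\ne0}u_Q(f\ne s_Q)$.

Let $k=\lceil1/h\rceil$. Changing one sign in $s\in\{-1,1\}^B$ moves $\pi_s$ by
at most $2\vartheta t\le1/(2n)$ in squared Hellinger distance. Assouad's lemma
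\cite[Chapter 2]{tsy09} gives
\begin{equation}\label{minimax}
\cR\ge c\vartheta B\ge c\psi .
\end{equation}

Now take any $k$ with $B\ge8$, and suppose $\cR<\vartheta B/32$. Then for each
$s\in\{-1,1\}^B$ some vote $v$ satisfies $\sum_Qu_Q(v\ne s_Q)<B/32$. By the
Varshamov--Gilbert bound there are $2^{B/8}$ vectors $s$ at mutual Hamming
distance at least $B/8$. Their votes differ pairwise with probability at least
$1/16$ under $B^{-1}\sum_Qu_Q$. Haussler \cite{hau95} proved that, in a class of
sets of VC dimension at most $V$, a family which is $\varepsilon$-separated in
probability has at most $e(V+1)(2e/\varepsilon)^V$ members. The votes have VC
dimension at most $M$, so $B\le CM$. Choosing the least $k$ with
$B>\max(8,CM)$, we get
\begin{equation}\label{count}
\cR\ge cM^{-q/d}.
\end{equation}

{\it Step 2: low temperatures.} We show that, for some constant $C_1$,
\begin{equation}\label{cold}
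\cR\ge c\ell^{-q/d}\quad\mbox{if }\gamma\ge C_1\ell^{1+q/d}.
\end{equation}
Keep the notation of Step 1 and take the least $k$ with $B\ge840\ell$. For $C_1$
large we have $\gamma\vartheta\ge1$. If $n\vartheta t<1/3$, then $H\le Ch$ and
(\ref{cold}) follows from (\ref{minimax}). So assume
$\theta:=1/(6n\vartheta)\le t/2$.

Let $s_Q=0$ on blocks which are not good. On good blocks let the $s_Q$ be
independent, equal to $-1$ with probability $1/15$ and to $1$ otherwise. For a
rule $f$ put $v_Q(f)=u_Q(f=-1)$ and
$$Z(f)=\sum_iY_i(f-f_1)(X_i),\qquad W(f)=n\vartheta\sum_{Q:s_Q=-1}v_Q(f).$$
By (\ref{mgf}),
$$\log\E[e^{\theta Z(f)}|s]\le n\sinh(2\theta)
\int_{f\ne f_1}(\theta-f_1g)\,dP^X .$$
The set $E_0$ contributes at most $0$, as $\theta\le t_0$. Since
$2\theta\le\sinh2\theta\le3\theta$, a block with $s_Q=1$ contributes at most
$-v_Q/6$, and a block with $s_Q=-1$ at most $3v_Q/4$. The latter also contributes
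$v_Q/6$ to $\theta W(f)$. Using $e^{-v/6}\le1-v/7$ and $e^v\le1+2v$ on $[0,1]$,
we obtain
$$\E\,e^{\theta(Z(f)+W(f))}\le\prod_{Q\ \rm good}
\Big(\frac{14}{15}e^{-v_Q/6}+\frac1{15}e^{v_Q}\Big)\le1 .$$
Hence $\E\max_j(Z+W)(f_j)\le\ell/\theta=6n\vartheta\ell$. By (\ref{gibbs}) and
$Z(f_1)=0$, we also have $\sum_jw_jZ(f_j)\ge-\ell/\lambda\ge-n\vartheta\ell$.
Thus $\E\sum_jw_jW(f_j)\le7n\vartheta\ell$. Since
$u_Q(\tf_n\le0)\le2\sum_jw_jv_Q(f_j)$,
$$\cR\ge\vartheta\,\E\sum_{Q:s_Q=-1}u_Q(\tf_n>0)
\ge\vartheta(B/30-14\ell)\ge\vartheta B/60 .$$
This proves (\ref{cold}).

\smallskip{\it Step 3: parameters for the other temperatures.} From now on
$\gamma<C_1\ell^{1+q/d}$. We choose a small constant $c_3$ and then large
constants $C_2,C_3,C_4$, in this order. Let
$H_0=\max(\ell^{-1/d},(\ell/\gamma)^{1/\tau})$. If $H_0\ge1/(2C_2)$, then
$\ell\le C(1+\Lambda)$, and the theorem follows from (\ref{minimax}) and
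(\ref{count}). Otherwise let $H<1$ be the power of two in $[C_2H_0,2C_2H_0)$,
and put $K=128\,\ell H^d$. For $C_2$ large,
\begin{equation}\label{K}
128\le K\le C(1+\Lambda),\qquad K/\gamma\le c_3H^{\tau+d}.
\end{equation}
It remains to prove that $\cR\ge\ell^{-q/d}e^{-CK}$.

Let $k$ be the largest power of two with $k\le1/H$ and $k^dK/\gamma\le c_3H^q$.
By (\ref{K}), $k\ge1$. Define $J$ by $2^{-J}=kH$, and use the blocks given by
$J$ and $k$. The maximality of $k$ implies
\begin{equation}\label{many}
k^dK/\gamma\ge\min\big(128\ell/\gamma,\ 2^{-d}c_3H^q\big)\ge c\ell^{-q/d}.
\end{equation}
Put $\zeta=\lambda\rho^{-\beta}$. We have
$\zeta\le C\ell^{1+(q+\beta)/d}/n=C(\ell/N)^{(\beta+q+d)/d}$. If
$\zeta>e^{-C_4K}$, then $N\le\ell e^{CK}$ and (\ref{minimax}) is enough. So we
assume
\begin{equation}\label{noise}
\zeta\le e^{-C_4K}.
\end{equation}

Put $r=\rho e^{-C_3K}$ and $a=(r/\rho)^q$. For a set $S$, let $U_S=K\sum u_Q$,
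the sum being over the good blocks in $S$. We shall choose nested cubes
$S_0\supset\dots\supset S_J$, with $S_i$ of generation $i$, and use only the
following pieces.
\begin{itemize}
\item For each $1\le i\le J$, one piece with radius $r_i$ and load $U_E$, where
$E$ is a union of children of $S_{i-1}$ other than $S_i$.
\item Each good block $Q\subset S_J$ is in one of three states. If it is
{\it empty}, it carries no piece. If it is {\it full}, it carries the load $Ku_Q$
with radius $\rho$. If it is a {\it test} with centre $z\in Q$ and sign $s$, it
carries two pieces of radius $r$: the load $sau_Q$ restricted to
$\{\|x-z\|\ge2r\}$, and the load $-sau_Q$ restricted to $\{\|x-z\|\le r\}$.
\end{itemize}
Every such family is admissible if $c_3$ is small. Condition (a) holds by
construction. Since $r_i\ge\rho$ and $ar^{-\beta}\le\rho^{-\beta}$, the densities
in (b) are at most $C(K/\gamma)H^{-d-\beta}\le Cc_3$. In (c), the blocks of $S_J$
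contribute at most $k^d(K/\gamma)\rho^{-q}\le Cc_3$. By (\ref{gaps}), (\ref{K})
and $H\le2^{-J}$, the piece of radius $r_i$ contributes at most
$$Cc_3\,2^{-J\tau}\,2^{i(q-d)}\,2^{(J-i)\beta/2}\le Cc_3\,2^{-(J-i)\beta/2},$$
and these terms add up to at most $Cc_3$.

\smallskip{\it Step 4: choice of the nested cubes.} For a law $\pi$ and a cube
$S$ containing $B(S)$ blocks, define
$$I(\pi,S)=\E\big[F(\nu_\pi)-F(\nu_\pi+U_S)\big]\ge0,\qquad
\Xi(\pi,S)=\frac{\|U_S\|/16-I(\pi,S)}{K\,B(S)} .$$
Let $S_0=[0,1/2]^d$, and let $\pi_0$ be the law with no pieces. By
(\ref{noise}), $\lambda\le t_0$. Then (\ref{mgf}) gives
$\E e^{F(\nu_{\pi_0})}\le M$, so $I(\pi_0,S_0)\le\ell=KB/128$. As
$\|U_{S_0}\|\ge KB/2$, we get $\Xi(\pi_0,S_0)\ge3/128$.

Suppose $\pi_{i-1}$ and $S_{i-1}$ have been chosen. Let $S^1,\dots,S^{2^d}$ be
the children of $S_{i-1}$, and $E^m=S^1\cup\dots\cup S^{m-1}$. Then
$I(\pi_{i-1},S_{i-1})=\sum_mI_m$, where
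$$I_m=\E\big[F(\nu_{\pi_{i-1}}+U_{E^m})
-F(\nu_{\pi_{i-1}}+U_{E^m}+U_{S^m})\big].$$
Choose $m$ maximizing $\|U_{S^m}\|/16-I_m$. Put $S_i=S^m$, and obtain $\pi_i$
from $\pi_{i-1}$ by adding the piece with load $U_{E^m}$ and radius $r_i$. Lemma
\ref{swap} gives $|I(\pi_i,S_i)-I_m|\le C\lambda r_i^{-\beta}KB(S_i)$. Therefore
$$\Xi(\pi_i,S_i)\ge\Xi(\pi_{i-1},S_{i-1})-C\lambda r_i^{-\beta}.$$
By (\ref{gaps}) and (\ref{noise}), the losses add up to at most
$C\zeta\le1/128$. Hence $\Xi(\pi_J,S_J)\ge1/64$. If $T$ is the number of good
blocks in $S_J$, it follows that
\begin{equation}\label{leaf}
T\ge k^d/4,\qquad I(\pi_J,S_J)\le KT/16 .
\end{equation}

{\it Step 5: choice of a prior.} Let $p\in[0,1]$. Starting from $\pi_J$, give
independent states to the good blocks of $S_J$. A block is full with probability
$p/2$, empty with probability $(1-p)/2$, and a test with probability $1/2$. A
test has a uniform centre in $Q$ and an independent uniform sign. Let $\pi$ be
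the resulting random law. Expectations now include its randomness. Put
$G(p)=\E F(\nu_\pi)$.

Each block contributes at most $C\zeta K$ to the error in Lemma \ref{swap}, and
the load of a test has norm at most $a\le1$. By the Lipschitz and monotonicity
properties of $F$,
$$G(0)-G(1)\le I(\pi_J,S_J)+4T+C\zeta KT .$$
Let $\nu^Q$ have the law of $\nu_\pi$ given that $Q$ is empty. Differentiating
the product measure and using Lemma \ref{swap} again, we find
\begin{align*}
-G'(p)&=\frac12\sum_Q\big(\E[F(\nu_\pi)|Q\mbox{ empty}]
-\E[F(\nu_\pi)|Q\mbox{ full}]\big)\\
&\ge\frac12\sum_Q\E\big[F(\nu^Q)-F(\nu^Q+Ku_Q)\big]-C\zeta KT .
\end{align*}
Here and below, sums run over the $T$ good blocks of $S_J$. By the mean value
theorem, (\ref{noise}) and (\ref{leaf}), we can fix $p$ such that
$$\frac1T\sum_Q\E\big[F(\nu^Q)-F(\nu^Q+Ku_Q)\big]
\le\frac K8+8+C\zeta K\le\frac K4 .$$
Put $\varphi_Q(f)=\int f\,du_Q\in[-1,1]$. The difference inside the expectation
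equals $-\log\langle e^{K(\varphi_Q-1)}\rangle_{\nu^Q}$. We use Jensen's
inequality and the bound $e^{K(\varphi-1)}\le4\varphi^2+e^{-K/2}$ on $[-1,1]$ to
get
\begin{equation}\label{second}
\frac1T\sum_Q\E\langle\varphi_Q^2\rangle_{\nu^Q}
\ge\frac{e^{-K/4}-e^{-K/2}}4\ge e^{-K/2}.
\end{equation}

{\it Step 6: the tests are failed.} Fix $Q$ and $\nu$, and let
$\mu(y)=\int\tf_{\nu+yu_Q}\,du_Q$. The derivative $\mu'(y)$ is the variance of
$\varphi_Q$ under $\langle\cdot\rangle_{\nu+yu_Q}$. For $|y|\le1$ these weights
are at least $e^{-2}$ times those at $y=0$, so $\mu'(y)\ge e^{-2}\mu'(0)$. Hence
$$\max_{s=\pm1}s\mu(sa)\ge|\mu(0)|+e^{-2}a\mu'(0)
\ge e^{-2}a\langle\varphi_Q^2\rangle_\nu .$$
With (\ref{second}) and Jensen's inequality, this gives
\begin{equation}\label{response}
\frac1T\sum_Q\sum_{s=\pm1}\int\E\big(s\tf_{\nu^Q+sau_Q}(x)\big)_+^2\,u_Q(dx)
\ge e^{-4}a^2e^{-K}.
\end{equation}

Condition on $Q$ being a test with centre $z$ and sign $s$. The states of the
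other blocks keep their law. The load of $Q$ differs from $sau_Q$ by at most
$Ca(r/\rho)^d$ in norm. We use Lemma \ref{swap}, the inequality
$(y-\varepsilon)_+^2\ge y_+^2/2-\varepsilon^2$ and $|\tf_n|\le1$. For every $x$,
the conditional probability of $\{s\tf_n(x)>0\}$ is then at least
$$\Gamma_{Q,s}(x):=\frac12\E\big(s\tf_{\nu^Q+sau_Q}(x)\big)_+^2
-Ca^2(r/\rho)^{2d}-C\zeta .$$
This bound does not depend on $z$. For $C_3$ large and then $C_4$ large,
(\ref{noise}) and (\ref{response}) give
$\sum_{Q,s}\int\Gamma_{Q,s}\,du_Q\ge cTa^2e^{-K}$.

On $A_Q\cap\{\|x-z\|\le r\}$ we have $f^*=-s$ and $|g|\,dP^X=(a/\gamma)\,du_Q$.
For each $x\in Q$, the centre $z$ is within distance $r$ of $x$ with probability
at least $c(r/\rho)^d$. Averaging the excess risk over the prior, we obtain
$$\cR\ge c\,\frac a\gamma\Big(\frac r\rho\Big)^d
\sum_{Q,s}\int(\Gamma_{Q,s})_+\,du_Q\ge\frac T\gamma\,e^{-CK}.$$
By (\ref{many}) and (\ref{leaf}), $\cR\ge\ell^{-q/d}e^{-CK}$, as required.\qed

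\medskip The upper bound uses a short list of sign vectors whose vote imitates
that of the whole hypercube.

\begin{lemma}\label{list}
Let $K\ge1$ and let $m\le e^K$ be a positive integer. There is a list $\Omega$ of
at most $e^{20K}$ vectors of $\{-1,1\}^m$, invariant under $f\mapsto-f$, with
the following property. Let $s\in\mathbb R^m$ and $b=\sum_j(s_j)_-$. If $b\le K$
and $s_i>e^{-2K}b$, then $\sum_{f\in\Omega}f_ie^{s\cdot f}>0$.
\end{lemma}

\noindent{\bf Proof.} Let $\omega=e^{-5K}/12$ and $P=\lceil4m/\omega^2\rceil$.
By Hoeffding's inequality and a union bound, there is a list $\Omega_0$ of $P$
vectors on which every product $\prod_{j\in I}f_j$ with $I\ne\emptyset$ has an
average of absolute value at most $\omega$. Choose
$\delta\in[e^{-3K}/4,e^{-3K}/2]$ such that $\delta P$ is an integer. Let $\Omega$
consist of $\Omega_0$, of $-\Omega_0$, and of $\delta P$ copies of each of the two
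constant vectors. Its length is at most $3P\le e^{20K}$.

Put $a=\sum_j(s_j)_+$. We have
$$\sinh(s\cdot f)=\sum_{|I|\ \rm odd}\ \prod_{j\in I}f_j\sinh s_j
\prod_{j\notin I}\cosh s_j ,$$
and the absolute values of the terms add up to $\sinh(a+b)$. Multiply by $f_i$,
average over $\Omega_0$, and separate the term $I=\{i\}$. As $s_i>0$,
$$\frac1{2P}\sum_{f\in\Omega}f_ie^{s\cdot f}
\ge s_i+\delta\sinh(a-b)-\omega\sinh(a+b).$$
If $a\ge2b$, the addition formula gives
$\sinh(a+b)\le(\cosh2b+2\cosh^2b)\sinh(a-b)\le3e^{2K}\sinh(a-b)$, so the right
side is at least $s_i$. If $a<2b$, it is at least
$s_i-\delta be^K-3\omega be^{3K}\ge s_i-e^{-2K}b>0$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
Since $\beta\le1$, there is $L'\ge1$ such that $g$ oscillates by at most
$L'r^\beta$ on any cube of side $r$. We bound the part of the excess risk which
comes from $\{g>0\}$. The other part is symmetric.

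{\it Histograms.} Divide $[0,1]^d$ into cubic {\it cells} of side $h'\ge h$. For
a cell $A$ let $S_A=\sum_{X_i\in A}Y_i$ and $p_A=P^X(A)$. Call $x$ {\it regular}
if $g(x)\ge2L'h'^\beta$. By (\ref{tail}), the other points contribute at most
$Ch'^q$. For a regular $x\in A$ we have $\E S_A\ge np_Ag(x)/2$. By Chebyshev's
inequality, the event
\begin{equation}\label{evone}
S_A\le np_Ag(x)/4
\end{equation}
has probability at most $16/(np_Ag(x)^2)$. Its total contribution to the excess
risk is therefore at most $CN/(nh^\beta)=C\psi$.

The dictionary of all rules which are constant on cells gives
$\tf_n=\tanh(\lambda S_A)$ on $A$. It errs at a regular point only on the event
(\ref{evone}). Taking $1/h'=\lfloor\min(N,\log_2M)^{1/d}\rfloor$, we get
\begin{equation}\label{hist}
\cR_n(M,\lambda)\le C(\psi+\ell^{-q/d}).
\end{equation}

{\it A smaller dictionary.} Let $C_5$ be a large constant, and put
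$$1/H=\big\lceil\max(1,20C_5\gamma/\ell)^{1/\tau}\big\rceil,\qquad
K=\ell H^d/20 .$$
Then $c\Lambda\le K\le C\Lambda$ and $K\ge C_5\gamma H^{\tau+d}$. If $K<1$, then
(\ref{hist}) proves the theorem. It also does so if $K\ge1$ and $H<h$, since
then $\ell\ge N$. So assume $K\ge1$ and $H\ge h$.

Divide $[0,1]^d$ into cubes $Q$ of side $H$. Divide each of them into $m=j^d$
cells of side $h'=H/j$, where $j=\lfloor\min(e^{K/d},H/h)\rfloor$. A rule of the
dictionary is obtained by choosing, for each $Q$, an entry of the list of Lemma
\ref{list} as its vector of values on the cells of $Q$. There are at most
$e^{20KH^{-d}}=M$ rules, and the weights factorize over the cubes.

Let $Z_Q=\sum_{A\subset Q}(S_A)_-$. By Lemma \ref{list} with
$s=(\lambda S_A)_{A\subset Q}$, a regular point $x\in A\subset Q$ is
misclassified only on (\ref{evone}) or on one of the events
\begin{equation}\label{evtwo}
np_Ag(x)\le4e^{-2K}Z_Q,\qquad\qquad\lambda Z_Q>K .
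\end{equation}
We only need to consider cubes $Q$ on which $g$ is positive somewhere, so that
$g\ge-L'H^\beta$ on $Q$. The variable $Z_Q$ is the maximum of
$-\sum_{X_i\in E}Y_i$ over the $2^m$ unions $E$ of cells of $Q$. By (\ref{mgf}),
for $0<\theta\le1$,
\begin{equation}\label{Z}
\log\E e^{\theta Z_Q}\le m+2n\theta\int_Q(\theta-g)_+\,dP^X .
\end{equation}
For $\theta=H^\beta$ the integral is at most
$CH^\beta P^X(Q\cap\{|g|\le CH^\beta\})$. By (A1) and (\ref{tail}), this is at
most $CH^{\tau+d}$ for each $Q$, and its sum over $Q$ is at most $CH^q$. In
particular $\sum_Q\E Z_Q/n\le N/(nH^\beta)+CH^q\le CH^q$.

On each cell of $Q$, the first event in (\ref{evtwo}) contributes at most
$4e^{-2K}\E Z_Q/n$ to the excess risk. As $m\le e^K$, its total contribution is
at most $Ce^{-K}H^q$.

For the second event put $y=nH^{\tau+d+\beta}$. Then
$y\ge(H/h)^{\beta+q+d}\ge m$ and $K/\lambda\ge C_5yH^{-\beta}$. For $C_5$ large,
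Markov's inequality and (\ref{Z}) with $\theta=H^\beta$ give
$\Pb(\lambda Z_Q>K)\le e^{-y}$. If $g(x)\ge2L'H^\beta$, we take $\theta=g(x)/2$
instead. The integral in (\ref{Z}) then vanishes, and we get the bound
$\exp(-yg(x)H^{-\beta})$. In both cases the probability is at most
$\exp(-cyg(x)H^{-\beta})\le\exp(-cg(x)h^{-\beta})$. By (\ref{tail}), this event
contributes at most $C\psi$.

The excess risk is thus at most $C(\psi+h'^q+e^{-K}H^q)$. The theorem follows
from $h'\le2\max(h,He^{-K/d})$ and $H^q=(20K/\ell)^{q/d}$.\qed

\medskip\noindent{\bf Proof of Corollary \ref{corone}.}
If $\ell\ge N$, then $\ell^{-q/d}\le\psi$. If $\ell\le N$ and $\lambda=1$, then
$\Lambda\le N(N/n)^{d/\tau}\le1$. So Theorem \ref{lower} gives the lower bound.
The proof of Theorem 4 in \cite{lec06} gives, for each $\varepsilon>0$, a
dictionary of logarithmic size at most $C\varepsilon^{-d/\beta}$ whose aggregate
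has excess risk at most
$C\big(\varepsilon^{1+\alpha}+(\varepsilon^{-d/\beta}/n)^{\kappa/(2\kappa-1)}\big)$.
Take $\varepsilon=\max(h^\beta,(C/\ell)^{\beta/d})$.\qed

\medskip\noindent{\bf Proof of Corollary \ref{cortwo}.}
(i) Suppose $\ell=O(\log n)$ and $\cR_n=O(\psi)$. Theorem \ref{lower} forces
$\Lambda\ge c\log n$ for large $n$, and hence $\gamma=O(\log n)$. Conversely, if
$\gamma=O(\log n)$, take $M=n^A$ with $A$ a large integer. Then
$\Lambda=A\log n$, and Theorem \ref{upper} applies.

(ii) Here $\gamma=n^u$. If $\gamma^{d/(\tau+d)}\ge N$, then $\Lambda\le1$
whenever $\ell\le N$, and the two theorems show that the critical order is $N$.
Otherwise $\gamma^{d/(\tau+d)}$ is smaller than $N$ by a power of $n$. For
$\ell=A\gamma^{d/(\tau+d)}(\log n)^{\tau/(\tau+d)}$ and large $n$, we have
$\Lambda=A^{1+d/\tau}\log n$. For small $A$, Theorem \ref{lower} gives
$\cR_n/\psi\to\infty$. For large $A$, Theorem \ref{upper} gives $\cR_n=O(\psi)$.
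Finally, $\cR_n$ is nonincreasing in $M$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{abstain}.}
Write $P$ for the expectation under $\pi$ and $P_n$ for the sample mean. For a
cube $Q$ and a polynomial $p$ put
$$\xi_{Q,p}(x,y)=yf^*(x)\1\{x\in Q,\ \sign p(x)\ne f^*(x)\},$$
so that $P\xi_{Q,p}$ is the excess risk of $\sign p$ on $Q$. The functions
attached to the other cubes vanish on $Q$. Hence, on $Q$, $\tf_n$ is a positive
multiple of $\sum_pw_{Q,p}\,\sign p$, where $w_{Q,p}\propto\exp(-2nP_n\xi_{Q,p})$
and $\sum_pw_{Q,p}=1$. This vote errs at a point only if the polynomials which
err there have total weight at least $1/2$. With (\ref{gibbs}), this gives, for
any fixed polynomials $p_Q$ of the list,
\begin{equation}\label{local}
\E[R(\tf_n)-R^*]\le2\sum_Q\E\sum_pw_{Q,p}P\xi_{Q,p}
\le\sum_Q\Big(4P\xi_{Q,p_Q}+\frac{2V\log(2n+1)}n+2\E G_Q\Big),
\end{equation}
where $G_Q=\max_p(P-2P_n)\xi_{Q,p}$.

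By (H), the Taylor polynomial of $g$ at the centre of $Q$ is bounded on
$[0,1]^d$ by a constant, and hence so are its coefficients. Multiplying it by
$n/C$ and rounding the coefficients, we obtain $p_Q$ with
$|Cp_Q/n-g|\le C'h^\beta$ on $Q$. By (\ref{tail}), $\sum_QP\xi_{Q,p_Q}\le C\psi$.
The second terms in (\ref{local}) add up to at most
$Ch^{\beta+q}\log(2n+1)\le C\psi$.

It remains to bound $\sum_Q\E G_Q$. Let $E_0=\{|g|\le h^\beta\}$, and for $j\ge1$
let $v_j=2^{j-1}h^\beta$ and $E_j=\{v_j<|g|\le2v_j\}$. We only need the $j$ with
$v_j<1$. Put $\mu_{Q,j}=P^X(Q\cap E_j)$. Then $G_Q\le\sum_jG_{Q,j}$, where
$G_{Q,j}$ is defined like $G_Q$ from the functions $\xi_{Q,p}\1_{E_j}$.

The sets $\{p\ge0\}$ have VC dimension at most $V$. By Haussler's bound, under
any probability measure, these functions have an $L^2$-net of radius
$\varepsilon\|\1_{Q\cap E_j}\|_2$ with at most $(C/\varepsilon)^C$ elements, for
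$0<\varepsilon\le1$. The same holds for their pairwise differences. For a class
with this property and envelope $\1_{Q\cap E_j}$, Corollary 5.1 of \cite{cck14}
states that, for $0<\sigma^2\le\mu_{Q,j}$,
\begin{equation}\label{max}
\E\max_{P\xi^2\le\sigma^2}|(P_n-P)\xi|\le C\big(\sigma\sqrt{l/n}+l/n\big),
\qquad l=\log(e\mu_{Q,j}/\sigma^2).
\end{equation}
Since $P(\xi_{Q,p}\1_{E_j})\ge0$, the choice $\sigma^2=\mu_{Q,j}$ gives
$\E G_{Q,j}\le C(\sqrt{\mu_{Q,j}/n}+1/n)$. By (\ref{tail}) and the
Cauchy--Schwarz inequality,
$\sum_Q\E G_{Q,0}\le C(\sqrt{Nh^{\alpha\beta}/n}+N/n)\le C\psi$.

For $j\ge1$ we claim that
\begin{equation}\label{shell}
\E G_{Q,j}\le C\,\frac{\log(e+nv_j^2\mu_{Q,j})}{nv_j}.
\end{equation}
Put $\sigma^2=1/(nv_j^2)$. If $\mu_{Q,j}\le\sigma^2$, the previous bound is
enough. Otherwise take an $L^2(P)$-net of radius $\sigma$ inside the class. Each
of its elements $\xi'$ satisfies $P\xi'\ge v_jP\xi'^2$. The inequality
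$e^x\le1+x+x^2$ for $|x|\le1$ then gives
$\E\exp\big(nv_j(P-2P_n)\xi'/4\big)\le1$. So the maximum over the net obeys
(\ref{shell}). If $\xi'$ is the element of the net closest to $\xi$, then
$$(P-2P_n)(\xi-\xi')\le2|(P_n-P)(\xi-\xi')|+2v_j\sigma^2,$$
and (\ref{max}), applied to the differences, completes the proof of
(\ref{shell}).

By (\ref{tail}), $\sum_Qnv_j^2\mu_{Q,j}\le C2^{j(2+\alpha)}N$. The concavity of
the logarithm now gives $\sum_Q\E G_{Q,j}\le CjN/(nv_j)\le Cj2^{-j}\psi$. We sum
over $j$ and return to (\ref{local}).\qed

\medskip\noindent{\bf Proof of Corollary \ref{adapt}.}
There are $O(\log n)$ dictionaries, each of polynomial size, which proves the
first claim. Condition on the first half of the sample. By Corollary 1 of
\cite{lec06}, the expected excess risk of $\tf_n^{adp}$ is at most four times the
smallest excess risk among the $M\ge3$ candidates, plus
$C(\log M/n)^{\kappa/(2\kappa-1)}$. Here $M=O(\log n)$, and one of the candidates
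satisfies the assumptions of Theorem \ref{abstain}. The additional term is
$O(\psi)$ because $\kappa/(2\kappa-1)=q/(\beta+q)>q/(\beta+q+d)$.\qed

\end{document}
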